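# A Quasi-Polynomial Approximation Scheme for the Dynamic Location-Allocation Problem in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $p$ identical facilities that serve time-dependent weighted demand points over $T$ periods. Every demand point uses a nearest facility, and relocation is charged by distance at a time-dependent price. We give a deterministic $(1+\varepsilon)$-approximation for the median objective in the plane with block norms. Its running time is quasi-polynomial for fixed $\varepsilon$. Both $p$ and $T$ are part of the input, the weights are arbitrary, and no additional facilities are used. The result also covers polygonal forbidden regions, barriers whose free space is a union of a fixed number of convex polygons, and finite site sets of bounded doubling dimension. The proof shows that facilities can be set aside cheaply wherever an optimal solution differs strongly from a known one. These facilities serve as buffers that decouple the problem in space and time.

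**Keywords:** dynamic location, location-allocation, $p$-median, block norm, approximation scheme

## 1 Introduction

Maier and Hamacher [MH15] plan the trajectory of one staff member at a public event, where the visitors move and relocation has a price. Their problem is convex. They point out that several staff members should be modeled by a location-allocation problem in each period, and leave this model, as well as barriers, to future research.

For one period this is the planar $p$-median problem, which is NP-hard but has an approximation scheme. We ask whether near-optimal solutions can still be found when arbitrarily many periods are coupled. There are two obstacles. A dynamic program over time has to remember $p$ positions. A dynamic program over a dissection of the plane has to remember what happens at the boundary of a region in all $T$ periods. We show that both obstacles can be overcome in quasi-polynomial time.

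The idea is to describe an optimal solution $O$ relative to a known solution $A$. If the two are similar in a region, it is cheap to return occasionally to the state of $A$ there, after which the past can be forgotten. If they are far apart, a proportional number of facilities can be withdrawn from service at little cost. Placed at the boundary of the region, they absorb the traffic across it. In both cases only polylogarithmically many boundary events have to be recorded before a return to $A$ becomes affordable.

Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Section 4 reduces the problem to a flow model on a hierarchy of cells. Section 5 contains the structure theorem and the algorithm. Open questions are collected in Section 6.

## 2 Literature Summary

Multiperiod location-allocation with relocation goes back at least to Wesolowsky and Truscott [WT75]. For one facility in the plane, Maier and Hamacher [MH15] derive a finite dominating set of size exponential in $T$. Maier, Ullmert and Hamacher [MUH18] extend this approach to facilities interacting along a tree.

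With several facilities and nearest-facility allocation, the model is also called *facility reallocation*. On the line, de Keijzer and Wojtczak [KW21] solve it for fixed $p$. Fotakis et al. [FKK+19] solve it there for all $p$ and ask for approximation algorithms in general metrics. Deng, Li and Rabani [DLR20] treat ordered median objectives in general metrics. They obtain a factor arbitrarily close to $48+20\sqrt3$ for $T=2$. For constant $T\ge3$ their factor has an additional term depending on the weights and the relocation price.

A single relocation from given positions is the mobile facility location problem, with factors $8$ [FS11] and $3+\varepsilon$ [AFS13]. The offline server problem, in which every demand point must be visited, is a minimum cost flow problem [CKPV91]. For the online version, Coester, Huang and Mitzenmacher [CHM26] give a randomized $O(p)$-competitive algorithm. We know of no earlier polynomial or quasi-polynomial approximation scheme in the plane when $p$ and $T$ both vary.

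The static planar problem is NP-hard [MS84]. Approximation schemes were given by Arora, Raghavan and Rao [ARR98] for the plane, and by Talwar [Tal04] and Cohen-Addad, Feldmann and Saulpic [CFS21] for doubling metrics.

Several of our tools come from earlier work. The random hierarchy is that of [Tal04], and a known solution also guides the dynamic program in [CFS21]. That facilities can be removed cheaply where two static solutions differ is central to Cohen-Addad, Klein and Mathieu [CKM19]. We use heavy paths [ST83] and Srinivasan's dependent rounding [Sri01]. Rounding on trees with bounded movement cost is known from the server problem [BBMN15]. The new ingredients are reserves that vary in a Lipschitz manner with the two solutions, and their use as buffers. All statements that we need are proved below.

## 3 Problem Formulations

In period $t\in\{1,\dots,T\}$ there are demand points $y_{t1},\dots,y_{tM}$ with weights $w_{tm}\ge0$. The set of all demand points is $\mathcal D$. Moving between periods $t$ and $t+1$ costs $v_t>0$ per unit distance. For a metric $d$, the *dynamic location-allocation problem* asks for feasible positions $X=(x_t^j)$ minimizing

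$$F(X)=\sum_{t=1}^{T-1}v_t\sum_{j=1}^p d(x_t^j,x_{t+1}^j)+\sum_{t=1}^T\sum_{m=1}^M w_{tm}\min_{j}d(y_{tm},x_t^j).\tag{pDynLoc}$$

Facilities may coincide. The optimal value is $F^*$. All data are rational, and $n$ is the encoding length. Since more than $TM$ facilities are never needed, we assume $p\le TM\le n$. We consider two versions.

**The planar version.** A block norm $\gamma$ is given by the vertices of its unit ball. Travel takes place in a connected set $\Omega\supseteq\mathcal D$, which is a union of $\nu$ closed convex polygons, possibly unbounded. The distance $d$ is the $\gamma$-length of a shortest path in $\Omega$. Facilities must lie in a nonempty set $S\subseteq\Omega$, given as a union of any number of closed convex polygons. The unrestricted problem is $S=\Omega=\mathbb R^2$, with $\nu=1$.

**The discrete version.** Facilities must lie in a finite set $V$ of *sites*, and $d$ is given on $V\cup\mathcal D$. Every ball in $V$ can be covered by $\lambda\ge2$ balls of half its radius. The number $\lambda$ is the *doubling constant*.

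**Theorem 3.1.** *Fix $\nu$ in the planar version, or $\lambda$ in the discrete version. There is a deterministic algorithm that, for $0<\varepsilon\le1$, computes a solution of (pDynLoc) with $p$ facilities and cost at most $(1+\varepsilon)F^*$ in time*
$$2^{((\log n)/\varepsilon)^{O(1)}}.$$

The Euclidean plane is covered as well, since its norm is within a factor $1+\varepsilon$ of a block norm with $O(1/\varepsilon)$ vertices.

## 4 Dynamic Location-Allocation with Median Objective

### Interrelation Between the Planar and the Discrete Problem

**Theorem 4.1.** *For the planar version one can compute, in time polynomial in $n$ and $1/\varepsilon$, a set $V\subseteq S$ that supports a solution of cost at most $(1+\varepsilon)F^*$. Its doubling constant is bounded in terms of $\nu$.*

*Proof.* Put into $V$ one point of $S$ and all points of $\mathcal D\cap S$. This settles the case $F^*=0$. Otherwise, among the demand points of positive weight, one lies outside $S$ or two distinct ones are served by the same facility. Hence $2^{-\mathrm{poly}(n)}\le F^*\le2^{\mathrm{poly}(n)}$.

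Take an optimal solution with the fewest nonzero moves, and fix its allocation. A facility that serves no positive weight can rest at a site. All other facilities stay within distance $2^{\mathrm{poly}(n)}$ of $\mathcal D$.

We claim that both ends of a nonzero move with price $v$ lie within $4F^*/v$ of $\mathcal D$. Let $t_1<\dots<t_r$ be the times of this move and of the later moves of the same facility. Let $W_j$ be the weight that it serves during the stay after move $t_j$. If it skips move $t_j$ and waits for the next one, the number of moves decreases, so the cost must increase. By the triangle inequality,
$$v_{t_j}<W_j+v_{t_{j+1}},\qquad\text{where }v_{t_{r+1}}:=0 .$$
Thus there is a first $j$ with $W_1+\dots+W_j\ge v/2$, and $v_{t_1},\dots,v_{t_j}\ge v/2$. These $j$ moves have total length at most $2F^*/v$. Some demand point served during the $j$ stays is within $2F^*/v$ of the facility. The claim follows.

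Let $\zeta=\varepsilon/(10pT)$. For every $y\in\mathcal D$ and every integer $|i|\le\mathrm{poly}(n)$, cover the $\gamma$-ball of radius $2^i$ around $y$ by $O(\zeta^{-2})$ parallelograms of diameter at most $\zeta2^{i-1}$. This is possible because every planar norm is within a factor 2 of a parallelogram norm. Add to $V$ one point from each nonempty intersection of a parallelogram, a polygon of $S$ and a polygon of $\Omega$.

On each polygon of $\Omega$, the distance $d$ is the norm distance. So every position $x$ of our solution has a site within $\zeta\,d(x,\mathcal D)+2^{-\mathrm{poly}(n)}$. Replace positions by such sites, using the same site for equal positions. By the claim, the cost grows by at most $(8pT+2)\zeta F^*\le\varepsilon F^*$ if the polynomial is large enough.

Finally, a ball of radius $r$ meets each polygon of $\Omega$ in a set of norm diameter at most $2r$. This gives doubling constant $O(\nu)$. The distances can be computed in a visibility graph. $\square$

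From now on we treat the discrete version. Constants may depend on $\lambda$. We fix a known solution $A$ and, for the analysis, an optimal solution $O$.

### Cells and Bags

Scale the metric so that distinct sites have distance greater than 1. Let $L\ge1$ be minimal with $\operatorname{diam}V\le2^L$. Then $L$ is polynomial in $n$.

For $0\le i<L$, fix an ordered maximal set of sites with pairwise distances greater than $2^{i-2}$, called the net of level $i$. Given $\alpha\in[1/4,1/2]$, assign every site to the first net point within distance $\alpha2^i$. Two sites belong to the same *cell of level $i$* if their assignments agree on all levels $i,\dots,L-1$. The only cell of level $L$ is $V$. Cells of different levels are regarded as different objects.

The cells form a rooted tree whose leaves are the single sites. A cell $\pi$ of level $\operatorname{lev}\pi=i$ has diameter at most $2^i$. A ball of radius $2^{i+2}$ contains at most $b:=\lambda^5$ net points of level $i$, so every cell has at most $b$ children. Only polynomially many hierarchies occur as $\alpha$ varies, and they can be listed.

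Put $\theta(u,u)=0$. For sites $u\ne u'$ put $\theta(u,u')=2^j$, where $j$ is the lowest level at which they share a cell. This is a metric. For a demand point $y$, fix a nearest site $y'$.

Let $\Gamma$ be the sum of the following terms, taken over both $O$ and $A$:

- $v_t\,\theta(x_t^j,x_{t+1}^j)$ for all $t<T$ and all $j$;
- $w_{tm}\,\theta(y_{tm}',x)$ for all $t,m$, where $x$ is the facility serving $y_{tm}$.

Let $h_0=\lceil\log_2 2n\rceil$.

**Lemma 4.2.** *There is a constant $C\ge1$ such that $\Gamma\le Ch_0F(A)$ for some $\alpha$.*

*Proof.* Choose $\alpha$ uniformly at random and consider two sites at distance $\ell>0$. Their assignments on level $i$ differ only if the ball of some net point contains exactly one of them. There are at most $2b$ candidates, each with probability at most $4\ell/2^i$. Summing over the levels from $i$ upwards, the sites lie in different cells of level $i$ with probability at most $16b\ell/2^i$.

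The sum $\Gamma$ involves $P\le4n^2$ pairs. With probability at least $3/4$, no pair is separated on a level with $2^i>64bP\ell$. In that event each pair satisfies
$$\theta\le2\ell+\sum_{i:\ \ell<2^i\le64bP\ell}2^{i+1}\,\mathbf 1[\text{separated on level }i].$$
The right side has expectation $O(h_0)\ell$. Since $d(y',x)\le2d(y,x)$, the weighted sum of the lengths $\ell$ is at most $2F(O)+2F(A)\le4F(A)$. Markov's inequality completes the proof. $\square$

Fix such an $\alpha$. Let $k$ be the smallest even integer with $\sigma:=2^{-k/2}\le\varepsilon/(9Ch_0)$, and set
$$h=h_0+k,\qquad q=b^k,\qquad \kappa=\frac{\sigma^2}{32b},\qquad \eta=\frac{\kappa}{2^{k+2}},\qquad\delta=\frac\eta h,$$
$$\mu=\frac{\delta}{5q},\qquad N=\Big\lceil\frac{192qh}{\mu\sigma}\Big\rceil,\qquad K=2N+2.$$
All these numbers and their reciprocals are at most $((\log n)/\varepsilon)^{O(1)}$.

A *bag* $c$ of level $i$ consists of all cells of level $i$ inside one cell of level $\min(i+k,L)$. It has at most $q$ cells. Their parents all lie in one bag, the *parent bag* of $c$. The bags thus form a tree in which each bag has at most $b$ children. We write $\rho\prec c$ if $\rho$ is a proper descendant of a cell in $c$.

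In each non-leaf cell, call one child with the most sites *heavy* and the other children *light*. Let $\ell_\rho$ be the number of light cells among $\rho$ and its ancestors. Then $\ell_\rho\le\log_2|V|\le h$.

The *center* of a leaf is its site, and the center of any other cell is that of its heavy child. The centers of a cell $\rho$ and its parent therefore coincide if $\rho$ is heavy. They are at distance at most $2\cdot2^{\operatorname{lev}\rho}$ if $\rho$ is light.

### Plans

We define a network $H$. Every cell $\pi$ has an *inner node* $\pi$ and, unless it is the root, an *outer node* $\bar\pi$. Both are located at the center of $\pi$. There are three kinds of edges:

- the *gate* of $\pi$, which joins $\pi$ and $\bar\pi$;
- an edge from $\bar\pi$ to the inner node of the parent of $\pi$;
- an edge between any two inner nodes of the same bag.

The length of an edge is the distance between its ends, so gates have length zero. The first two kinds of edges form a spanning tree. For a bag $c$, let $H_c$ consist of the inner nodes of $c$ and both nodes of all $\rho\prec c$. *The only edges leaving $H_c$ are the gates of the cells in $c$.*

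A move from $u$ to $u'$ with $\theta(u,u')=2^j$ has a *standard route*. It climbs the tree to the inner node of level $i=\max(0,j-k)$, crosses one bag edge, and descends to $u'$. Its length is $d(u,u')$ if $i=0$, and at most $d(u,u')+6\cdot2^i$ otherwise. In both cases the length is at most
$$d(u,u')+6\sigma^2\theta(u,u').\tag{1}$$

We use the times $\frac12,1,\frac32,\dots,T,T+\frac12$. For $1\le t<T$, the two *steps* between $t$ and $t+1$ have price $v_t$. The first and the last step have price zero.

A *plan* specifies an integer stock for every node and time, and a signed integer flow for every edge and step, such that:

- all these numbers have absolute value at most $5p$;
- in each step, the stock of a node changes by its net inflow;
- stocks are nonnegative at integer times;
- at times $\frac12$ and $T+\frac12$, the stock is the first and the last configuration of $A$, respectively, placed on the inner nodes of the leaves.

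Stocks may be negative at the remaining half-integer times. The *reference plan* holds the configuration $A_t$ at times $t$ and $t+\frac12$. It performs the moves of $A$ along standard routes in the step from $t+\frac12$ to $t+1$.

At an integer time, a cell is *occupied* if its inner node has positive stock or one of its children is occupied. Let $r_i=2^i/\sigma$ and partition $[0,\infty)$ into
$$J_0=[0,r_0),\qquad J_i=[r_{i-1},r_i)\quad(0<i<L),\qquad J_L=[r_{L-1},\infty).$$
For a demand point $y$, consider the bag of level $i$ that covers $y'$. It *charges* a radius $r\in J_i$ unless it has an occupied cell all of whose sites are within distance $r$ of $y$. Let $D(y)$ be the measure of all radii charged in the period of $y$.

The *cost of a plan* is $\sum w_{tm}D(y_{tm})$ plus the sum of price times length times absolute flow over all steps and edges.

**Lemma 4.3.** *A plan can be converted in polynomial time into a solution of no greater cost.*

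*Proof.* In period $t$, put one facility at the location of every unit of stock. There are exactly $p$ units. Add the flows of the two steps between $t$ and $t+1$ and decompose the result into paths and cycles. The paths match the two configurations at no greater cost. An occupied cell contains a facility, so every radius smaller than the service distance of $y$ is charged. $\square$

## 5 pDynLoc in Doubling Metrics: Structure Result

A *box* of a bag $c$ consists of two half-integer times $\tau<\tau'$, the flows on the gates of $c$ in all steps between them, and the set of occupied cells of $c$ at all integer times between them. We require that

- the gate flows differ from those of the reference plan in at most $K$ steps, and
- the set of occupied cells changes at most $K$ times.

Each bag has $n^{O(qK)}$ boxes.

A plan is *simple* if every bag $c$ has a set $\Sigma_c$ of half-integer *reset times* with the following properties.

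(a) For the root bag, $\Sigma_c=\{\frac12,T+\frac12\}$. For any other bag, $\Sigma_c$ contains the reset times of its parent bag.

(b) At all times in $\Sigma_c$, the stock on $H_c$ equals that of the reference plan.

(c) Between consecutive times of $\Sigma_c$, the plan induces a box of $c$.

We will show that some simple plan is nearly optimal.

### 5.1 Reserves in a Single Period

A *mass vector* $\psi$ assigns a real number $\psi(\pi)$ to every cell. We write $\psi[\pi]$ for its sum over $\pi$ and all descendants of $\pi$. Configurations are mass vectors supported on the leaves. Define
$$\|\psi\|=\sum_\rho2^{\operatorname{lev}\rho}\,|\psi[\rho]|,\qquad \Phi_c(\psi)=\sum_{\rho\prec c,\ \rho\text{ light}}2^{\operatorname{lev}\rho}\,|\psi[\rho]|.$$

In this subsection $O$ and $A$ denote the configurations of one period, and $Z=O-A$. For a bag $c$ of level $i$, their difference below $c$ is measured by
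$$R_c(Z)=\sum_{\substack{\rho\prec c,\ \rho\text{ light}\\ \operatorname{lev}\rho\ge i-h}}2^{\operatorname{lev}\rho-i}\,|Z[\rho]|.$$
On each level the numbers $|Z[\rho]|$ sum to at most $2p\le2^h$. Hence
$$\Phi_c(Z)\le2^i\,(R_c(Z)+1).\tag{2}$$

We define a perturbation $\xi=\xi(Z)$ of total mass zero by three operations.

1. Start with $-\eta Z$.
2. For every non-root cell $\rho$, transfer mass $\delta\ell_\rho|Z[\rho]|$ from $\rho$ to its parent.
3. For every light cell $\rho$ and every level $i$ with $\operatorname{lev}\rho<i\le\min(\operatorname{lev}\rho+h,L)$, take mass $\delta2^{\operatorname{lev}\rho-i}|Z[\rho]|$ from the parent of $\rho$. Distribute it equally over the bag containing the level-$i$ ancestor of $\rho$.

The next lemma says that this creates reserves, causes little movement, and does little harm to the service.

**Lemma 5.1.**

*(i) $(O+\xi)(\pi)\ge\delta R_c(Z)/q\ge0$ for every bag $c$ and every $\pi\in c$.*

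*(ii) $\|\xi(Z)-\xi(Z')\|\le\kappa\|Z-Z'\|$ for any two differences $Z,Z'$ of configurations. Moreover, $\Phi_c(\xi)\le\kappa\Phi_c(Z)$ for every bag $c$.*

*(iii) Let $o$ and $a$ be sites used by $O$ and $A$, respectively, and let $\pi_i$ be the cell of level $i$ containing $o$. Then*
$$\sum_i2^i\,\big(1-(O+\xi)[\pi_i]\big)^+\le2\kappa\,\theta(o,a).$$

*Proof.* (i) Operation 3 does not touch the leaves. At a leaf $u$ we therefore have
$$(O+\xi)(u)\ge O(u)-\eta\big(Z(u)+|Z(u)|\big)\ge(1-2\eta)\,O(u).\tag{3}$$
This proves (i) on level 0, where $R_c=0$.

For a non-leaf cell $\pi$, we have $|Z[\pi]|\le\sum|Z[\rho]|$, summed over its children. Also $\ell_\rho=\ell_\pi+1$ for light children and $\ell_\rho=\ell_\pi$ for the heavy child. So operation 2 leaves at least $\delta\sum_{\rho\text{ light child}}|Z[\rho]|$ at $\pi$. This covers everything that operation 3 takes from $\pi$. In addition, operation 3 gives $\pi$ the mass $\delta R_c/|c|$.

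(ii) Operations 1 and 2 change $\xi[\rho]$ by $-\eta Z[\rho]$ and $-\delta\ell_\rho|Z[\rho]|$. Each contributes at most $\eta$ to the Lipschitz constant.

The transfer of operation 3 for $(\rho,i)$ stays within a cell of level at most $i+k$. It is thus $|Z[\rho]|$ times a fixed vector of norm at most
$$\delta2^{\operatorname{lev}\rho-i}\cdot2^{i+k+1}=2^{k+1}\delta\,2^{\operatorname{lev}\rho}.$$
There are at most $h$ values of $i$ for each $\rho$. The total constant is at most $(2+2^{k+1})\eta\le\kappa$.

Such a transfer affects $\Phi_c$ only if its source or one of its targets is $\prec c$. In either case the light cell $\rho$ satisfies $\rho\prec c$. The same calculation therefore gives $\Phi_c(\xi)\le\kappa\Phi_c(Z)$.

(iii) Let $j$ be the lowest level at which $o$ and $a$ share a cell. By (3) and (i), the levels $i<j$ contribute at most $2\eta\,\theta(o,a)$, and cells with $O[\pi_i]\ge2$ contribute nothing.

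It remains to consider $\pi=\pi_i$ with $i\ge j$ and $O[\pi]=1$. Let $A'$ be $A$ with one facility at $a$ removed. Then $Z[\pi]=-A'[\pi]$. Call a cell *separating* if it contains exactly one of $o,a$. Every descendant $\rho$ of $\pi$ satisfies
$$|Z[\rho]|\le A'[\rho]+\mathbf 1[\rho\text{ separating}].$$

For a light proper descendant $\rho$, the transfers of operation 3 to levels at most $i-k$ stay inside $\pi$. The others remove at most $\delta e_\rho|Z[\rho]|$ from $\pi$, where
$$e_\rho=\begin{cases}\min(1,2^{\operatorname{lev}\rho+k-i})&\text{if }i<\operatorname{lev}\rho+h+k,\\0&\text{otherwise.}\end{cases}$$
With sums over the light proper descendants of $\pi$, we obtain
$$(O+\xi)[\pi]\ \ge\ 1+\delta(h-\ell_\pi)A'[\pi]-\delta\sum_\rho A'[\rho]-\delta\sum_{\rho\text{ separating}}e_\rho .$$
Each facility of $A'$ in $\pi$ lies in at most $h-\ell_\pi$ of these cells. So the two middle terms have a nonnegative sum.

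If $o=a$, there are no separating cells. Otherwise there are two on each level below $j$. The last term is then at most $\delta2^{j+k-i+1}$ in absolute value, and it vanishes for $i\ge j+h+k$. The levels $i\ge j$ thus contribute at most $2h\cdot2^{k+1}\delta\,2^j=\kappa\,\theta(o,a)$. $\square$

### 5.2 Rounding the Reserves

**Lemma 5.2.** *One can attach independent random seeds to the non-leaf cells and use them to map every mass vector $\xi$ of total mass zero to an integer mass vector $\hat\xi$, with the following properties.*

*(i) Each of $\hat\xi(\pi)$ and $\hat\xi[\pi]$ is the floor or the ceiling of the corresponding value of $\xi$, and has that value as its expectation.*

*(ii) If the same seeds are used for $\xi$ and $\xi'$, then $\mathbb E\|\hat\xi-\hat\xi'\|\le16b\,\|\xi-\xi'\|$.*

*(iii) For a bag $c$ of level $i$, the values $\hat\xi[\pi]$, $\pi\in c$, depend only on the seeds of levels above $i$. Conditional on these seeds, $\Phi_c(\hat\xi)$ has expectation at most $\Phi_c(\xi)+q2^i$.*

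*Proof.* We first describe how to split a rounded sum. Write $x_1=m_1+f_1$ and $x_2=m_2+f_2$ with integers $m_1,m_2$ and $f_1,f_2\in[0,1]$. Suppose that $x_1+x_2$ has been rounded without bias to its floor or ceiling $m_1+m_2+e$.

If $e=0$, take $(m_1,m_2)$. If $e=2$, increase both by one. If $e=1$, increase $m_1$ when $\omega<\varphi$ and $m_2$ otherwise. Here the seed $\omega$ is uniform in $(0,1)$ and
$$\varphi=\frac{f_1}{f_1+f_2}\quad\text{if }f_1+f_2\le1,\qquad \varphi=\frac{1-f_2}{2-f_1-f_2}\quad\text{if }f_1+f_2\ge1 .$$
If a denominator vanishes, the case $e=1$ does not occur and $\varphi\in[0,1]$ is arbitrary.

Both parts are rounded without bias. An integer part is left unchanged, so the result does not depend on which of its two representations is used. Raising the rounded sum from its floor to its ceiling raises exactly one part by one.

Now proceed downwards from $\hat\xi[V]=0$. At a cell $\pi$, first split $\xi(\pi)$ off from $\xi[\pi]$. Then split off the totals of the children one at a time. This takes at most $b$ splits, each with its own seed, and gives (i).

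For (ii), subdivide the segment from $\xi$ to $\xi'$. By the triangle inequality it suffices to treat a piece on which every part and every sum stays between two consecutive integers. Each split then uses the same $m_1,m_2$ and the same formula for $\varphi$ at both ends.

In a split, the absolute changes of the two rounded parts add up to the absolute change of the rounded sum. The only exception is an extra 2 when $e=e'=1$ and $\omega$ lies between $\varphi$ and $\varphi'$. If $f_1+f_2\le1$ on the piece, this has probability at most
$$(f_1+f_2)|\varphi-\varphi'|=\big|(1-\varphi')(f_1-f_1')-\varphi'(f_2-f_2')\big|\le|x_1-x_1'|+|x_2-x_2'|.$$
The other case follows by replacing $(f_1,f_2)$ with $(1-f_2,1-f_1)$.

Let $\Delta_i=\sum|\xi[\rho]-\xi'[\rho]|$ and $\hat\Delta_i=\sum\mathbb E|\hat\xi[\rho]-\hat\xi'[\rho]|$, summed over the cells of level $i$. The change of any part in a split at $\pi$ is at most the sum of the absolute changes of the totals of $\pi$ and its children. Hence
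$$\hat\Delta_{i-1}\le\hat\Delta_i+4b(\Delta_i+\Delta_{i-1}),\qquad\hat\Delta_L=0 .$$
It follows that $\hat\Delta_i\le8b\sum_{j\ge i}\Delta_j$. Multiplying by $2^i$ and summing gives (ii).

The first assertion of (iii) holds by construction. Resample the seeds above level $i$, keeping the others fixed. Each $\hat\xi[\pi]$ with $\pi\in c$ changes by at most one. This changes at most one total, by one, on each level below $\pi$. So $\Phi_c(\hat\xi)$ changes by at most $q2^i$, and its conditional expectation is within $q2^i$ of its expectation. By (i), that expectation equals $\Phi_c(\xi)$. $\square$

### 5.3 General Result

**Theorem 5.3.** *There is a simple plan of cost at most $F^*+\varepsilon F(A)$.*

*Proof.* Let $Z_t=O_t-A_t$ and $\xi_t=\xi(Z_t)$. Round all $\xi_t$ with the same seeds and put $Y_t=O_t+\hat\xi_t$. Then $Y_t$ is integer and nonnegative, and has total mass $p$. We write $\Delta$ for the change from $t$ to $t+1$.

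A move from $u$ to $u'$ has norm at most $2\theta(u,u')$. Together with Lemmas 5.1(ii) and 5.2(ii), this gives
$$\sum_tv_t\big(\|\Delta O_t\|+\|\Delta A_t\|\big)\le2\Gamma,\qquad \mathbb E\sum_tv_t\|\Delta\hat\xi_t\|\le32b\kappa\Gamma=\sigma^2\Gamma.\tag{4}$$

**Step 1: A plan with reserves.** Hold $Y_t$ on the inner nodes at time $t$ and, for $t<T$, at time $t+\frac12$. In the step from $t+\frac12$ to $t+1$, perform the moves of $O$ along standard routes and realize $\Delta\hat\xi_t$ by a flow in the tree. Use tree flows in the first and last step, which are free. By (1) and (4), the expected flow cost exceeds the movement cost of $O$ by at most $8\sigma^2\Gamma$.

A cell $\pi$ is occupied exactly if $Y_t[\pi]\ge1$. Let $y$ be a demand point of period $t$, served from $o$ in $O$ and from $a$ in $A$. Let $\pi_i$ be the level-$i$ cell of $o$. A radius $r\in J_i$ can be charged only in the following cases.

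- *The cell $\pi_i$ is not occupied.* Then $i<L$, and the probability is $(1-(O_t+\xi_t)[\pi_i])^+$. By Lemma 5.1(iii), these radii have expected measure at most $2\kappa\,\theta(o,a)/\sigma\le\sigma\,\theta(o,a)$.
- *The cell $\pi_i$ is not in the bag covering $y'$.* Then $\theta(y',o)>2^{i+k}$, so $r<\sigma\,\theta(y',o)$.
- *Some site of $\pi_i$ is farther than $r$ from $y$.* For $i=0$ this means $r<d(y,o)$. For $i\ge1$ it gives $r<d(y,o)+2^i\le d(y,o)+2\sigma r$. In both cases $r<(1+4\sigma)d(y,o)$.

Since $\theta(o,a)\le\theta(y',o)+\theta(y',a)$ and $\sigma\le1/9$, the expected cost of this plan is at most
$$(1+4\sigma)F^*+3\sigma\Gamma.\tag{5}$$

**Step 2: Phases.** Fix a non-root bag $c$ and write $R_t=R_c(Z_t)$. For $\pi\in c$, let $g_t(\pi)$ be the flow from $\bar\pi$ to $\pi$ in the step from $t+\frac12$ to $t+1$, minus the same flow in the reference plan. For $t<T$ define the *activity*
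$$\chi_t(c)=|R_{t+1}-R_t|+\sum_{\pi\in c}\big(|g_t(\pi)|+|\Delta Y_t[\pi]|\big).$$

Each cell appears in $R_c$ for at most $h$ bags. Thus $\sum_c2^{\operatorname{lev}c}|\Delta R_c(Z_t)|\le h\|\Delta Z_t\|$. On a standard route from $u$ to $u'$, the weights $2^{\operatorname{lev}\pi}$ of the gates sum to at most $2\theta(u,u')$. With (4) we obtain
$$\mathbb E\sum_c2^{\operatorname{lev}c}\sum_tv_t\,\chi_t(c)\le(2h+4+2\sigma^2)\Gamma\le8h\Gamma.\tag{6}$$

For the bag $c$, partition the periods greedily into *phases*. A phase starting at $s$ ends at the largest $e\le T$ with
$$\chi_s+\dots+\chi_{e-1}\le\mu(R_s+1).$$
Within the phase, $R_t+1$ lies between $(1-\mu)(R_s+1)$ and $(1+\mu)(R_s+1)$.

Call the phase *complete* if $e<T$. In that case $\chi_s+\dots+\chi_e>\mu(R_s+1)$. Taking the period with the smallest price shows that
$$\min_{s\le t\le e}v_t(R_t+1)\le\frac2\mu\sum_{t=s}^ev_t\chi_t.\tag{7}$$

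**Step 3: Buffers.** For a phase $[s,e]$ of $c$, put $\beta=\lfloor\mu(R_s+1)\rfloor$. For $t\in[s,e]$ and $\pi\in c$, let
$$G_t(\pi)=g_s(\pi)+\dots+g_{t-1}(\pi).$$
This is an integer of absolute value at most $\beta$. Whenever the plan holds $Y_t$, keep $\beta+G_t(\pi)$ of the $Y_t(\pi)$ units on the outer node $\bar\pi$, and the rest on the inner node. We check that this is possible.

*Case 1: $\beta=0$.* All $G_t(\pi)$ vanish. The integers $Y_t[\pi]$ have total variation less than 1 during the phase, so they are constant.

*Case 2: $\beta\ge1$.* Throughout the phase, $R_t\ge(1-\mu)\beta/\mu-1\ge\beta(1/\mu-2)$. Hence $\delta R_t/q\ge3\beta$. By Lemmas 5.1(i) and 5.2(i), $Y_t(\pi)\ge3\beta$. The outer node takes at most $2\beta$ units, so the inner node keeps a positive stock.

Do this for all non-root bags. The set of occupied cells is unchanged. Only gate flows have to be adjusted, so the cost is unchanged too.

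Within a phase of $c$, the occupied cells of $c$ do not vary. Moreover, the outer node now absorbs the excess $g_t(\pi)$. *The gate flows of $c$ within a phase are therefore exactly those of the reference plan.*

**Step 4: Resets.** For each non-root bag $c$, divide its complete phases into consecutive groups of $N$, ignoring a shorter group at the end. In each group select a period $t$ minimizing $v_t(R_t+1)$. By (7),
$$\sum_{t\text{ selected}}v_t(R_t+1)\le\frac{2}{\mu N}\sum_tv_t\,\chi_t(c).\tag{8}$$
Let $\Sigma_c$ consist of $\frac12$, $T+\frac12$, and all $t+\frac12$ such that $t$ is selected for $c$ or for an ancestor of $c$.

For every $1\le t<T$ and every topmost bag $c$ for which $t$ is selected, modify the plan as follows. In the step from $t$ to $t+\frac12$, send the difference between the stock on $H_c$ and the reference stock up the tree to the outer nodes of $c$. In the next step, add the reverse of this flow. The sets $H_c$ treated at the same time are disjoint, and stocks at integer times do not change.

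All stocks remain in $[-p,p]$. A flow has absolute value at most $5p$: at most $p$ from standard routes, $2p$ from $\Delta\hat\xi_t$, $p$ from buffers and $p$ from resets.

Properties (a) and (b) hold by construction. Between consecutive times of $\Sigma_c$, at most $2N$ phases of $c$ end. Resets change the gate flows of $c$ only in steps adjacent to a time of $\Sigma_c$. So each interval has at most $2N+2=K$ exceptional steps and at most $K$ changes of the occupied set. The plan is simple.

**Step 5: The cost of the resets.** In a reset of $c$, the edge from $\bar\rho$ to the parent of $\rho\prec c$ carries $|Y_t[\rho]-A_t[\rho]|$ units in each of the two steps. Gates and edges above heavy cells have length zero. The reset thus costs at most $4v_t\Phi_c(Z_t+\hat\xi_t)$.

Let $i$ be the level of $c$. The activities of $c$, and hence its selected periods, depend on the seeds only through the values $\hat\xi_t[\pi]$ with $\pi\in c$. They are therefore fixed once we condition on the seeds above level $i$. By Lemma 5.2(iii), Lemma 5.1(ii) and (2), the conditional expectation of $4v_t\Phi_c(Z_t+\hat\xi_t)$ is at most
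$$4v_t\big(2\Phi_c(Z_t)+q2^i\big)\le12q\,2^i\,v_t(R_t+1).$$
By (8) and (6), all resets together have expected cost at most
$$12q\cdot\frac2{\mu N}\cdot8h\Gamma\le\sigma\Gamma.$$

Adding this to (5) and using Lemma 4.2, the expected cost is at most
$$(1+4\sigma)F^*+4\sigma Ch_0F(A)\le F^*+\varepsilon F(A).$$
Some choice of seeds gives at most this cost. $\square$

### 5.4 Box Algorithm

The randomness above is used only in the analysis. The algorithm optimizes over all simple plans.

**Theorem 5.4.** *Given $A$ and a hierarchy, a cheapest simple plan can be found, if one exists, in time $n^{O(qK)}$.*

*Proof.* Process the bags from the leaves to the root. For each box of a bag $c$, we compute the least cost of realizing it on $H_c$. A realization starts and ends in the reference stock and has the prescribed gate flows and occupied cells. For each child bag, it must divide the time interval into boxes that are realized in the same sense. Its cost counts the edges inside $H_c$ and the radii charged by $c$ and its descendants.

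Call a node of $H_c$ *local* if it lies in no $H_{c'}$ with $c'$ a child bag. These are the inner nodes of $c$ and the outer nodes of its child bags. There are at most $(b+1)q$ local nodes and at most $q^2+bq$ edges between them. All other edges at local nodes are gates of $c$ or of a child bag.

We solve a shortest path problem along the time interval of the box. A state consists of the time, the stocks of the local nodes, and the current box of each child bag. A transition does the following.

1. It chooses the flows between local nodes and pays for them.
2. It updates the local stocks, reading the gate flows from the boxes, and checks the bounds on the stocks.
3. At an integer time, it checks that the prescribed occupied cells of $c$ agree with the local stocks and the occupied cells of the child bags. It pays the weighted measure of the radii charged by $c$.
4. If a child box ends before the interval does, it chooses a new box for that child starting at this time, and pays its computed value.

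The first child boxes start with the interval and are paid for at that time. The last ones end with the interval. The local stocks must equal the reference stocks at both ends.

Consecutive boxes of a child bag fit together, because one ends and the next begins in the reference stock. Different sets $H_{c'}$ interact with the rest only through their gates and their occupied cells. Thus every path gives a realization of the same cost, and every realization gives a path of no greater cost.

There are $n^{O(bqK)}$ states and $n^{O(q^2+bq)}$ choices of flows per step. The number of bags is polynomial, $b$ is constant and $q\le K$. The best box of the root bag on $[\frac12,T+\frac12]$ gives the required plan. $\square$

---

**Algorithm 1:** Approximating the discrete version of (pDynLoc)

**input:** an instance and $0<\varepsilon\le1/4$
**output:** a solution of cost at most $(1+4\varepsilon)F^*$

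1. Let $A$ keep all facilities at one site.
2. For each of the polynomially many hierarchies, compute a cheapest simple plan relative to $A$.
3. Convert the best of these plans into a solution $A'$ by Lemma 4.3.
4. If $F(A')<F(A)/2$, set $A:=A'$ and go to 2. Otherwise return $A'$.

---

*Proof of Theorem 3.1.* One of the hierarchies satisfies Lemma 4.2. By Theorems 5.3 and 5.4, every round gives $F(A')\le F^*+\varepsilon F(A)$. In the last round $F(A)\le2F(A')$, so
$$F(A')\le\frac{F^*}{1-2\varepsilon}\le(1+4\varepsilon)F^*.$$
Every earlier round halves the cost. Positive costs lie between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$, so there are polynomially many rounds. The total time is
$$n^{O(qK)}=2^{((\log n)/\varepsilon)^{O(1)}}.$$
Rescaling $\varepsilon$ proves the discrete case, and Theorem 4.1 gives the planar case. $\square$

## 6 Conclusion and Future Research

The dynamic location-allocation problem in the plane has a quasi-polynomial approximation scheme for arbitrary $p$, $T$ and weights. In particular, it is not APX-hard unless every problem in NP can be solved in quasi-polynomial time.

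In the discrete version, the first and the last configuration may also be prescribed. Both $O$ and $A$ then respect them, so $Z_t$, the reserves and the buffers vanish in these periods. It suffices to start from a feasible $A$ and to forbid flow in the first and the last step.

The running time is of theoretical interest only, and we do not know whether a polynomial time approximation scheme exists. The proof also needs a bounded doubling constant, so it does not cover arbitrarily many barriers or general road networks. Finally, the reserves rely on interchangeable facilities and unrestricted step lengths. Facility-dependent prices and the step length constraints of [MH15] are not covered.
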